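# Technical Note—A Short Construction of Concave Functions with Prescribed Local Minima on a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalantari proved that any chosen vertices of a polytope can be made strong local constrained minima of a differentiable concave function, with values prescribed up to a tolerance ε. We give a proof of a few lines that attains the values exactly. The function has one term for each chosen vertex, and near that vertex all the other terms vanish, so no estimates are needed. A separate short argument shows that the function can also be taken to be a polynomial. Finally, we describe test problems whose strong local minima and global minima are all known in advance.

---

Let $\Omega=\{x\in R^n: Ax\le b\}$ be nonempty and bounded, let $f$ be concave, and consider

$$(P)\qquad \text{minimize}_{x\in\Omega}\ f(x).$$

A point $v\in\Omega$ is a *strong local minimum* if $f(x)>f(v)$ for every other $x\in\Omega$ in some neighborhood of $v$. Rosen [1983] constructed concave quadratic instances of $(P)$ with the global minimum at a selected vertex. Kalantari [1985, Theorem 1] showed that a differentiable concave $f$ can have strong local minima at any selected vertices $v_1,\dots,v_k$, with $\beta_i-\varepsilon\le f(v_i)\le\beta_i$ for arbitrary reals $\beta_i$ and any sufficiently small $\varepsilon>0$.

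Kalantari's function is a sum of exponentials, one for each $v_i$. Every term contributes at every vertex, and most of his proof goes into bounding these contributions. It uses the second best vertices of $k$ linear programs, a choice of exponents depending on $\varepsilon$, a reduction to nondegenerate vertices, and a simplex spanned by midpoints of edges. We keep his plan of assigning to each $v_i$ a function of one linear form maximized at $v_i$. In place of the exponential we use a function that vanishes on a half-line, and all of these steps become unnecessary.

That device is not ours. Feldman [2016, Section 3.2] used sums of noninteracting terms $\max\{w^Tx-7/8,\,0\}^2$, for well-separated unit vectors $w$, to prove lower bounds in stochastic optimization. Modifying a convex set independently on disjoint caps is older still (see Bronshtein [1976]). Nor is exact smooth convex interpolation new. Kalantari's theorem can be deduced, by prescribing steep gradients at the $v_i$, from general results such as those of Carnicer [1995] or Azagra and Mudarra [2017, Theorem 1.10]. That route leaves the construction of the function to the cited theorem, which in the latter case rests on Whitney extension and convex envelopes. Our contribution is a direct proof, whose only fact about polytopes is that a vertex is the unique maximizer of some linear function.

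Section 1 contains this proof, and Section 2 applies it to test problems.

## 1. THE CONSTRUCTION

**THEOREM 1.** *Let $\Omega=\{x:Ax\le b\}$ be nonempty and bounded, let $v_1,\dots,v_k$ be distinct vertices of $\Omega$, and let $\beta_1,\dots,\beta_k$ be real numbers. There is a function $f:R^n\to R$ such that:*

(i) *$f$ is continuously differentiable and concave;*

(ii) *$f(v_j)=\beta_j$ for every $j$;*

(iii) *every $v_j$ is a strong local minimum of $f$ over $\Omega$.*

Kalantari's theorem follows by taking $f_\varepsilon=f$ for every $\varepsilon>0$.

*Proof.* Choose $c_i$ so that $v_i$ is the unique maximizer of $c_i^Tx$ over $\Omega$. After multiplying $c_i$ by a large positive number, the affine function $h_i(x)=1+c_i^T(x-v_i)$ satisfies

$$h_i(v_i)=1,\qquad h_i<1\ \text{ on }\Omega\setminus\{v_i\},\qquad h_i(v_j)<0\ \text{ for } j\ne i. \tag{1}$$

Take $M>\max_i\beta_i$ and set

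$$f(x)=M-\sum_{i=1}^k\,(M-\beta_i)\,\max\{h_i(x),0\}^2. \tag{2}$$

(i): The function $u\mapsto\max\{u,0\}^2$ has the continuous nondecreasing derivative $2\max\{u,0\}$, so it is continuously differentiable and convex. Since $h_i$ is affine and $M-\beta_i>0$, (i) follows.

(ii) and (iii): By (1) and continuity, $v_j$ has a neighborhood on which $h_j>0$ and all the other $h_i$ are negative. On this neighborhood,

$$f(x)=M-(M-\beta_j)\,h_j(x)^2.$$

This equals $\beta_j$ at $v_j$, where $h_j=1$. It exceeds $\beta_j$ at every other point of $\Omega$ in the neighborhood, where $0<h_j<1$. ∎

The proof is complete as it stands. It applies equally to degenerate vertices, to polytopes with empty interior, and to values $\beta_i$ of either sign.

Kalantari's function happens to be real analytic, although his theorem asserts only differentiability, and (2) is not analytic. For readers who want this extra property, the next result supplies it and keeps the values exact. Its proof returns to Kalantari's idea of making the cross terms small. For general results on interpolation by convex polynomials, see Mulansky and Neamtu [1998].

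**PROPOSITION 2.** *In Theorem 1, $f$ may be taken to be a polynomial.*

*Proof.* Keep $M$, but now scale each $c_i$ down so that $g_i(x)=1+c_i^T(x-v_i)$ satisfies $0<g_i(v_j)<1$ for $j\ne i$. For a positive even integer $N$, consider

$$f(x)=M-\sum_{i=1}^k w_i\,g_i(x)^N .$$

Condition (ii) is the linear system $\sum_i g_i(v_j)^Nw_i=M-\beta_j$, $j=1,\dots,k$, whose matrix tends to the identity as $N\to\infty$. For large $N$ it therefore has a unique solution, and $w_i\to M-\beta_i>0$. Thus (i) and (ii) hold for large $N$. Moreover,

$$\frac1N\nabla f(v_j)=-\sum_{i=1}^k w_i\,g_i(v_j)^{N-1}c_i\ \longrightarrow\ -(M-\beta_j)\,c_j .$$

There are finitely many vertices, and $c_j^T(v-v_j)<0$ for each vertex $v\neq v_j$. We can therefore fix a large even $N$, and then $\kappa>0$, such that

$$\nabla f(v_j)^T(x-v_j)\ge\kappa\|x-v_j\|$$

for every $j$ and every vertex $x$. By convex combinations and the triangle inequality, the same inequality holds for all $x\in\Omega$. Hence $f(x)-f(v_j)\ge\kappa\|x-v_j\|-o(\|x-v_j\|)$ as $x\to v_j$ in $\Omega$, which gives (iii). ∎

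## 2. APPLICATION TO TEST PROBLEMS

The functions $h_i$ in (2) can be read off from the constraints $a_r^Tx\le b_r$. If they are steep enough, the global solution of $(P)$ is known as well. The following scheme achieves both.

*Step 1.* Choose $\Omega$, distinct vertices $v_1,\dots,v_k$ with $k\ge2$, values $\beta_1,\dots,\beta_k$, and $M>\max_i\beta_i$.

*Step 2.* For each $i$, let $I_i$ index $n$ linearly independent constraints active at $v_i$, and form their total slack

$$s_i(x)=\sum_{r\in I_i}(b_r-a_r^Tx).$$

On $\Omega$, this function is nonnegative and vanishes only at $v_i$.

*Step 3.* Choose $\delta>0$ such that $s_i+s_j\ge\delta$ on $\Omega$ whenever $i\ne j$. Such a number exists because $\Omega$ is compact and $s_i,s_j$ have no common zero in it. It can be found by solving one linear program for each pair. Put $h_i=1-2s_i/\delta$ and define $f$ by (2).

**PROPOSITION 3.** *The function produced by Steps 1–3 satisfies* (i)–(iii). *Its strong local minima over $\Omega$ are exactly $v_1,\dots,v_k$, and its global minima over $\Omega$ are exactly those $v_j$ for which $\beta_j$ is least.*

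*Proof.* Step 3 gives

$$h_i+h_j\le0\quad\text{on }\Omega,\qquad i\ne j. \tag{3}$$

In particular $h_i(v_j)\le-1$. Together with Step 2 this yields (1), so the proof of Theorem 1 gives (i)–(iii).

Now let $x\in\Omega$ differ from all the $v_i$. It suffices to show that $x$ is neither a strong local minimum nor a global minimum.

If every $h_i(x)\le0$, then $f(x)=M$, the largest value of $f$. This exceeds $\beta_1$, and $x$ is not an isolated point of $\Omega$, so $x$ is neither kind of minimum.

Otherwise $h_j(x)>0$ for some $j$. Along the segment from $x$ to $v_j$, the function $h_j$ is positive and strictly increasing, and by (3) all the other terms of the sum in (2) vanish. Thus $f$ strictly decreases along the segment, and $x$ is not a local minimum. ∎

No linear programs are needed in the special case, also treated by Kalantari, where the constraints include $0\le x_r\le1$ for all $r$ and the $v_i$ are 0–1 points. Taking the active bounds in Step 2 gives

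$$s_i(x)=\sum_{r:\,(v_i)_r=0}x_r+\sum_{r:\,(v_i)_r=1}(1-x_r),$$

which equals $\|x-v_i\|_1$ on $\Omega$. Then $s_i+s_j\ge\|v_i-v_j\|_1\ge1$ on $\Omega$, so $\delta=1$ works regardless of $n$, $k$ and the $\beta_i$. Convex extensions of Boolean functions to the cube, including differentiable ones, are studied by Barotov [2024] and Barotov and Barotov [2025].

These problems have known answers, but we make no claim that they are hard for any particular algorithm. Note also that $f$ is constant on the part of $\Omega$ where every $h_i\le0$, and this part may be large.

## 3. CONCLUSION

Kalantari's theorem, with zero tolerance, follows from formula (2). Each chosen vertex is cut off from the other chosen vertices by a hyperplane, and its term vanishes on their side of that hyperplane. The values and the local minima can then be checked one term at a time. With sufficiently shallow cuts, the same formula gives test problems whose strong local minima and global minima are all known.
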